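\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{tm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{When Do Private Disagreement Payoffs Matter?\\ An Exponential Threshold for Typical Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study efficient two-person bargaining when the disagreement payoffs are private, disagreement is commonly known to be inefficient, and the players have $n\le m$ types. Fix a non-linear, piecewise linear Pareto frontier, and measure sets of priors by their volume. If $m\ge C^n$, then for all but an exponentially small share of priors every \textit{ex-post} efficient, incentive compatible mechanism has constant payoffs. If $m\le e^{cn}$, then for all but an exponentially small share there is such a mechanism that is individually rational and rewards a better outside option. For a frontier with one, strictly individually rational, kink and slope ratio $\kappa\ge2$, the critical value of $\log m$ has order $n\log\kappa$. We also identify a class of full-support priors, which includes the independent and two-type cases, for which outside options are irrelevant on every frontier.
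\end{abstract}

\section{Introduction}

This paper concerns two bargainers who know the payoffs of all possible agreements, and know that they should reach one, but do not know each other's outside options. \citet{DL24} ask whether an efficient mechanism can make a player's expected payoff depend on her outside option. For full-support priors they show that it cannot if the Pareto frontier is linear, if types are independent, or if some player has two types. They also give a counterexample with a kinked frontier and three types per player. This suggests that, once the frontier bends, the dividing line runs between two and three types. We ask why two is special, and where the line runs for a typical prior.

To fix ideas, take their frontier, generated by agreements worth $(1,0)$, $(0.7,0.7)$ and $(0,1)$. Leave player 1 with three types and give player 2 a large number $m$ of types. The designer now has more instruments, and one might expect counterexamples to become common. We show that they become rare: the share of priors that admit any efficient mechanism with non-constant payoffs is $O(1/m)$. If instead \emph{both} players have $n$ types, the share that admit an efficient, individually rational and type-dependent mechanism tends to one as $n$ grows.

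Our main result locates the transition. On every non-linear frontier it occurs when the larger number of types, $m$, is exponential in the smaller, $n$. Let $\kappa$ be the ratio of the steepest to the flattest slope of the frontier. Non-constant efficient mechanisms exist for a share of priors of at most
\[
(50\kappa)^{6n}/m ,
\]
while type-dependent ones exist for most priors if $m\le e^{cn}$. For a single, strictly individually rational kink with $\kappa\ge2$, the second range extends to $m\le\kappa^{cn}$. The exponent is then determined up to an absolute factor.

The impossibility result grows out of an explanation of the two-type case. Call a prior \emph{neutral} if, for each type $s$ of player 1, the odds that player 2 assigns to the \emph{other} types carry no information about whether $s$ is the true type. Under a neutral prior, a menu from which player 2 chooses optimally serves her well state by state. It therefore serves an honest player 1 badly, whatever the frontier, and he is at least as well off reporting at random. With two types there are no other odds, so neutrality is automatic. With more types it is exceptional. However, when $m$ is large, the posteriors of player 2 under a typical prior approximate the uniform distribution on the simplex, which is neutral. The main work is to turn this approximation into an exact conclusion, including for mechanisms that treat only a few rare types differently.

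The closest results beyond \citet{DL24} concern constant-sum preferences, that is, $\kappa=1$. \citet{KNPW26} show that incentive compatible mechanisms are then constant if the prior has full row or column rank. \citet{KST26} prove an analogue for constant-sum Bayesian games with general type spaces. These papers build on properties of correlated equilibria of zero-sum games \citep{FO90,VI06}, and we borrow from that argument the deviation to an independent report. In the linear case, then, almost every prior forces a constant outcome, for all $n$ and $m$. Our results show that for $\kappa>1$ rank no longer decides the matter. We know of no earlier result on typical priors in this case. Our constructions combine bets as in \citet{CM88} with jointly controlled lotteries \citep{AM95}, which also drive the example of van Damme and Lang. The impossibility proof uses a monotone variant of the contraction principle of \citet{LT91}.

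Section 2 sets up the model. Section 3 treats neutral priors, and Section 4 priors with nearly uniform posteriors. Section 5 establishes the threshold, and Section 6 concludes. The two longer proofs are in the Appendix.

\section{The model}

We use the model of \citet{DL24}. There are finitely many agreements, with commonly known utilities, and lotteries over them are allowed. Write $x$ for the utility of player 1 and $y$ for that of player 2. After normalization, the Pareto frontier $\partial U$ is the graph $x=\psi(y)$ of a strictly decreasing, concave, piecewise linear function, joining $(0,1)$ and $(1,0)$. Its \emph{slope ratio} is $\max|\psi'|/\min|\psi'|$.

A player's type is her disagreement payoff. The type sets $T_1$ and $T_2$ have $n\ge2$ and $m\ge2$ elements. We write $s,s'$ for types of player 1 and $t,t',l$ for types of player 2. All types of player $i$ are at most $d_i$, where $d\in(0,1)^2$ is a fixed point strictly below the frontier. The common prior $f$ on $T_1\times T_2$ always has full support, and its marginals are $p$ and $q$. The posterior of type $t$ is
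\[
\pi_t=f(\cdot,t)/q(t)\in\Delta:=\Delta(T_1).
\]
The \emph{share} of a set of priors is its normalized Lebesgue measure in $\Delta(T_1\times T_2)$.

\subsection{Efficient mechanisms}

A mechanism assigns a lottery to each pair of reports, and is required to be Bayesian incentive compatible. It is \emph{efficient} if all its outcomes lie on $\partial U$. An efficient mechanism never selects disagreement. It is therefore described by two matrices $x$ and $y$ with $x(s,t)=\psi(y(s,t))$. Writing $y_t=y(\cdot,t)$, the incentive constraints are
\begin{align}
\sum_t f(s,t)\,[x(s,t)-x(s',t)]&\ge0 &&\text{for all } s,s', \label{IC1}\\
\pi_t\cdot(y_t-y_l)&\ge0 &&\text{for all } t,l. \label{IC2}
\end{align}
A mechanism is \emph{individually rational} if each type's interim utility is at least her disagreement payoff. It is \emph{type-dependent} if some player's interim utility varies with her type, and \emph{type-independent} otherwise. It is \emph{constant} if the matrices $x$ and $y$ are constant.

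For a matrix $z$ with columns $z_t$, define
\[
B(z)=\sum_{s,t}[f(s,t)-p(s)q(t)]\,z(s,t)=\sum_t q(t)\,(\pi_t-p)\cdot z_t .
\]
Thus $B(x)$ is what player 1 gains \textit{ex ante} from honesty, compared with a report drawn independently from $p$. Averaging \eqref{IC1} over $s'\sim p$ and \eqref{IC2} over $l\sim q$ gives
\begin{equation}\label{B}
B(x)\ge0\quad\text{and}\quad B(y)\ge0 .
\end{equation}
Moreover, $B(y)=0$ only if all constraints \eqref{IC2} bind. Note also that, if all columns $y_t$ are equal, then \eqref{IC1} forces the mechanism to be constant.

Suppose the frontier has exactly one kink and slope ratio $\kappa$. After a positive affine change of each utility, it is given near the kink by
\begin{equation}\label{kink}
x=y^--\kappa y^+ ,
\end{equation}
where $y^+$ and $y^-$ are the positive and negative parts of $y$. Any matrices that satisfy \eqref{IC1}, \eqref{IC2} and \eqref{kink} can be scaled towards the kink to give an efficient mechanism. Scaling preserves type-dependence. If the kink exceeds $d$ in both coordinates, it also secures individual rationality.

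\section{The neutral case}

Fix $s\in T_1$. Say that $t$ and $t'$ belong to the same \emph{$s$-class} if $\pi_t$ and $\pi_{t'}$ induce the same conditional distribution on $T_1\setminus\{s\}$. Geometrically, the two posteriors lie on one ray from the vertex $e_s$ of $\Delta$.

\begin{df}
The prior is neutral if $\sum_{t\in R}q(t)\,[\pi_t(s)-p(s)]=0$ for every $s$ and every $s$-class $R$.
\end{df}

The name comes from \citet{CM69}. They call a coordinate of a random probability vector neutral if it is independent of the relative sizes of the others. We require only mean independence. Independent priors are neutral. So is every prior with $n=2$, since there is then a single $s$-class. The next theorem thus contains both of the results of \citet{DL24} that hold on all frontiers.

\begin{tm}
If $f$ is neutral, then on every frontier every efficient mechanism is type-independent. If, in addition, $f$ is not independent, every efficient mechanism is constant.
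\end{tm}

\begin{proof}[Proof of Theorem 1]
If $f$ is independent, all types of a player obtain the same payoff from each report, and the claim follows. Assume that it is not.

Let $t,t'$ lie in one $s$-class, with $\pi_t=\alpha e_s+(1-\alpha)\nu$ and $\pi_{t'}=\alpha'e_s+(1-\alpha')\nu$, where $\nu(s)=0$ and $\alpha>\alpha'$. For $w=y_t-y_{t'}$, the constraints \eqref{IC2} give
\[
\frac{\alpha}{1-\alpha}\,w(s)+\nu\cdot w\ \ge\ 0\ \ge\ \frac{\alpha'}{1-\alpha'}\,w(s)+\nu\cdot w .
\]
Hence $y(s,t)\ge y(s,t')$, and so $x(s,t)\le x(s,t')$.

By neutrality, the contribution of an $s$-class $R$ to $B(x)$ is
\begin{multline*}
\sum_{t\in R}q(t)[\pi_t(s)-p(s)]\,x(s,t)\\
=\frac1{2q(R)}\sum_{t,t'\in R}q(t)q(t')\,[\pi_t(s)-\pi_{t'}(s)]\,[x(s,t)-x(s,t')] .
\end{multline*}
Every term on the right is non-positive. By \eqref{B}, all of them vanish, for all $s$ and $R$. Since $\psi$ is one-to-one, they also vanish with $y$ in place of $x$. Hence $B(y)=0$, and $\pi_t\cdot(y_l-y_{l'})=0$ for all $t,l,l'$.

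It remains to show that the posteriors span $\mathbb R^n$. As $f$ is not independent, $\pi_t(s)$ varies with $t$ for some $s$. By neutrality, some $s$-class then contains two distinct posteriors. Their span contains $e_s$. By full support they differ in every coordinate, so the same argument applies to every other $s'$. Hence all columns of $y$ are equal.
\end{proof}

\begin{ex}
Correlated neutral priors exist for every $n$. Identify $T_2$ with the non-empty proper subsets $S$ of $T_1$, fix $h>0$, and let
\[
f(s,S)\ \propto\ (|S|-1)!\,(n-|S|-1)!\,\bigl(1+h\,\mathbf 1\{s\in S\}\bigr).
\]
Here $p$ is uniform, and $f(s,S)-q(S)/n$ is proportional to
\[
(|S|-1)!\,(n-|S|-1)!\,\bigl(\mathbf 1\{s\in S\}-|S|/n\bigr).
\]
The $s$-classes are the pairs $\{S,S\cup\{s\}\}$ with $\emptyset\ne S\subsetneq T_1\setminus\{s\}$, and the pair $\{\{s\},T_1\setminus\{s\}\}$. In each pair the two terms cancel. For $n=3$ and $h=1$, the prior is
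\[
\frac1{27}\begin{pmatrix}2&1&1&2&2&1\\1&2&1&2&1&2\\1&1&2&1&2&2\end{pmatrix}.
\]
\end{ex}

We do not claim that neutrality is necessary for type-independence. It is, however, exactly the condition under which random reporting is always at least as good for player 1 as honesty.

\begin{prop}
The prior is neutral if and only if $B(\psi(y))\le0$ for every frontier $\psi$ and every matrix $y$ that satisfies \eqref{IC2}.
\end{prop}

\begin{proof}[Proof of Proposition 1]
The proof of Theorem 1 gives one direction. If $f$ is not neutral, some $s$-class $R$ has $\sum_{t\in R}q(t)[\pi_t(s)-p(s)]<0$, because these sums add up to zero over the $s$-classes. Let $\nu_t$ be $\pi_t$ conditioned on $T_1\setminus\{s\}$. Put $y(s,t)=\varepsilon\mathbf 1\{t\in R\}$, and $y(s',t)=\log\nu_t(s')\le0$ for $s'\ne s$. The logarithmic score is strictly proper, so \eqref{IC2} holds for small $\varepsilon>0$. With $x$ given by \eqref{kink}, $B(x)$ is affine in $\kappa$ with positive slope. It is therefore positive for large $\kappa$.
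\end{proof}

\section{The nearly uniform case}

Let $\Pi$ be uniformly distributed on $\Delta$. Each coordinate of $\Pi$ is independent of the relative sizes of the others, so this distribution is neutral. A finite approximation to it will typically have no two posteriors on a common ray, and Theorem 1 then says nothing. We now show that the conclusion nevertheless survives exactly, provided the slope ratio is bounded.

Let $\pi$ denote the random posterior $\pi_t$, with $t\sim q$. Let $\Pi'$ be a copy of $\Pi$, independent of $\Pi$ and $\pi$. For $\delta\in(0,1)$, let $D_\delta(f)$ be the total variation distance (the largest difference in the probability of an event) between the laws of
\[
(1-\delta)\pi+\delta\Pi'\qquad\text{and}\qquad(1-\delta)\Pi+\delta\Pi' .
\]
The smoothing makes it possible for a finite prior to have small $D_\delta$.

\begin{tm}
Let $\kappa>1$ and $\delta=1/(200\kappa^2)$. If $D_\delta(f)\le(50\kappa)^{-2n}$, then on every frontier with slope ratio at most $\kappa$, every efficient mechanism is constant.
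\end{tm}

The proof is in the Appendix. The idea is that a suitable weighted sum of the two utilities is an increasing contraction of player 2's utility. When posteriors are uniform, contracting the stakes of a decision problem in this way lowers the value of information. This bounds the players' joint gain from honesty by a fraction of player 2's gain alone, so by \eqref{B} both gains are zero. The difficulty lies in making the approximation errors proportional to player 2's gain, which may be arbitrarily small compared with the stakes.

\section{Typical priors}

The following theorem is our main result.

\begin{tm}
(1) Let $\kappa>1$. Outside a set of priors of share at most $(50\kappa)^{6n}/m$, every efficient mechanism on every frontier with slope ratio at most $\kappa$ is constant.

(2) Fix a non-linear frontier and $d$. There is $c>0$ such that, if $n\le m\le e^{cn}$, all priors outside a set of share at most $6e^{-cn}$ admit an efficient and individually rational mechanism in which each player's highest type obtains strictly more than her other types.
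\end{tm}

We use two standard facts. First, a uniformly distributed prior can be written as $f(s,t)=\xi_{st}/\sum_{s',t'}\xi_{s't'}$, with independent standard exponentials $\xi_{st}$. The $\pi_t$ are then independent and uniform on $\Delta$. They are also independent of $q$, which is Dirichlet$(n,\dots,n)$.

Second, let $X_1,\dots,X_N$ be independent, with each $|X_i|$ stochastically dominated by $2+2\zeta$ for a standard exponential $\zeta$. Bernstein's inequality \citep[Section 2.8]{VE18} gives an absolute $c_0>0$ such that
\begin{equation}\label{Bern}
\Pr\Bigl(\Bigl|\sum_i(X_i-\E X_i)\Bigr|\ge\varepsilon N\Bigr)\le2e^{-c_0\varepsilon^2N}\qquad(0<\varepsilon\le1).
\end{equation}

\begin{proof}[Proof of Theorem 3]
(1) Take $\delta$ as in Theorem 2, and compute densities with respect to the uniform probability on $\Delta$. The density of $(1-\delta)\pi+\delta\Pi'$ is $\sum_tq(t)K(z,\pi_t)$, where
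\[
K(z,\pi_t)=\delta^{-(n-1)}\,\mathbf 1\{z\in(1-\delta)\pi_t+\delta\Delta\}.
\]
The density of $(1-\delta)\Pi+\delta\Pi'$ is $\E K(z,\pi_t)$. Since $\int K^2\,dz=\delta^{-(n-1)}$, the Cauchy--Schwarz inequality and independence give
\[
\E\bigl[(2D_\delta)^2\bigr]\le\delta^{-(n-1)}\,\E\sum_tq(t)^2=\delta^{-(n-1)}\frac{n+1}{mn+1}\le\frac{2\delta^{-n}}m .
\]
By Markov's inequality, $D_\delta>(50\kappa)^{-2n}$ has probability at most $\delta^{-n}(50\kappa)^{4n}/m\le(50\kappa)^{6n}/m$. Now apply Theorem 2.

(2) Some point of the frontier exceeds $d$ in both coordinates. By non-linearity it lies strictly above the chord joining $(0,1)$ and $(1,0)$. Hence there are $z>d$ and $b>0$ with $z+[-2b,2b]^2\subset\operatorname{conv}\partial U$.

Let $\alpha_s=2$ for the highest type of player 1 and $\alpha_s=1$ otherwise. Define $\beta_t$ likewise for player 2. Put $\sigma_{st}=\operatorname{sign}(\xi_{st}-\log2)$, so that $\E\sigma_{st}=0$ and $\E[\xi_{st}\sigma_{st}]=\log2$. Independently in each cell, and given $\xi_{st}$, draw a vertex $(x(s,t),y(s,t))$ of $\partial U$ with conditional mean
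\[
z+b\,\sigma_{st}\,(\alpha_s,\beta_t).
\]
The draws are made once, and the realized matrices are the proposed mechanism.

Let $\gamma=b\log2<1$. The sum $\sum_t\xi_{st}[x(s',t)-z_1]$ has $m$ independent terms. Each has mean $\alpha_s\gamma$ if $s'=s$, and mean zero otherwise. The corresponding sums for player 2 have $n$ terms. Together with the row and column sums of $\xi$, this makes at most $3m^2$ sums. By \eqref{Bern}, except with probability $6m^2e^{-c_1n}$, where $c_1=c_0\gamma^2/100$, each of the corresponding averages is within $\gamma/10$ of its mean.

On this event all incentive constraints hold strictly. Each highest type of player $i$ obtains more than $z_i+1.7\gamma$. Each other type obtains between $z_i$ and $z_i+1.3\gamma$. So the mechanism has all the required properties. The share of priors for which no draw succeeds is at most $6m^2e^{-c_1n}$, and we can take $c=c_1/3$.
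\end{proof}

The bound in part (1) deteriorates as $\kappa$ grows. The next theorem, proved in the Appendix, shows that it must, and that the rate is the right one.

\begin{tm}
There are absolute constants $c,C>0$ with the following property. Let the frontier have exactly one kink, which exceeds $d$ in both coordinates, and slope ratio $\kappa\ge2$.

(1) If $m\ge\kappa^{41n}$, then outside a set of priors of share at most $2^{-n}$, every efficient mechanism is constant.

(2) If $n\le m\le\kappa^{cn}$, then outside a set of priors of share at most $Ce^{-cn}$, there is an efficient, individually rational and type-dependent mechanism.
\end{tm}

We close this section with two remarks.

\medskip
\noindent\textbf{Remark 1: The frontier cannot be chosen after the numbers of types.}

\noindent Let $n$ be large and $m\ge n$ arbitrary. By Theorem 4(2), there is a frontier on which most priors admit type-dependence. Hence the conclusion of Theorem 1, which holds on all frontiers at once, fails for typical priors. A bound on the slope ratio is needed in Theorem 3(1).

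\medskip
\noindent\textbf{Remark 2: Money and budgets.}

\noindent Suppose that utilities are quasi-linear in money, that budgets are limited, and that disagreement is dominated even without transfers. Transfers add a segment of slope $-1$ to the frontier and create no other slopes. The slope ratio is therefore bounded independently of the budgets, and Theorems 1, 2 and 3(1) apply. For the priors that they cover, type-independence holds at all budgets. By comparison, Theorem 3(2) of \citet{DL24} covers all full-support priors, but requires one budget to be large relative to the other.

\section{Conclusion}

On a non-linear frontier, the irrelevance of outside options when a player has two types is an instance of a more general phenomenon. It holds for every neutral prior, and for most priors whenever one player's type space is a sufficiently large exponential of the other's. When both type spaces are large and less unequal, outside options can matter for most priors.

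Two limitations should be noted. Our constants are crude, and we have not shown that there is a single critical value of $(\log m)/n$ for each frontier. Also, ``most'' refers to Lebesgue measure. Theorem 2 is deterministic, but its use in Theorem 3(1) relies on the posteriors of a random prior being uniform, and we make no claim about other ways of drawing the prior.

\bigskip
\begin{center}{\large\textbf{Appendix: The remaining proofs}}\end{center}

We begin with two lemmas. The first is a version of the contraction principle \citep[Theorem 4.12]{LT91}, in which monotonicity replaces symmetry of the random variables.

\begin{lem}
Let $Y\in\mathbb R^n$ have independent, integrable, mean-zero coordinates. For $l$ in a finite set, let $\beta_l\in\mathbb R$ and $a_l,b_l\in\mathbb R^n$. Suppose that $[a_l(s)-a_{l'}(s)][b_l(s)-b_{l'}(s)]\ge0$ for all $s,l,l'$. Then
\[
\E\max_l\,[\beta_l+Y\cdot a_l]\le\E\max_l\,[\beta_l+Y\cdot(a_l+b_l)].
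\]
\end{lem}

\begin{proof}[Proof of Lemma 1]
By changing one coordinate at a time and conditioning on the others, we may assume $n=1$. Order the indices so that $a_l$ and $b_l$ are both non-decreasing. The largest maximizer $l(Y)$ of $\beta_l+Ya_l$ is non-decreasing in $Y$. Hence $\E[Yb_{l(Y)}]=\E[Y(b_{l(Y)}-b_{l(0)})]\ge0$. Using $l(Y)$ on the right-hand side gives the claim.
\end{proof}

Let $\bar p=(1/n,\dots,1/n)$, and write $S_az=\bar p+a(z-\bar p)$. If $\varphi$ is convex on $\Delta$, then $a\mapsto\E\varphi(S_a\Pi)$ is convex on $[0,1]$ and minimal at $0$. It is therefore non-decreasing.

\begin{lem}
Let $\delta\le1/4$, $D=D_\delta(f)$ and $r=1-2\delta$. Then $\|p-\bar p\|_1\le4D$. For every convex $\varphi:\Delta\to[0,L]$,
\[
\text{(a)}\ \ \E\varphi(S_{1-\delta}\pi)\le\E\varphi(\Pi)+LD,\qquad
\text{(b)}\ \ \E\varphi(S_r\Pi)\le\E\varphi(\pi)+2LD .
\]
\end{lem}

\begin{proof}[Proof of Lemma 2]
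Testing the two laws against $z\mapsto\sum_{s\in A}z(s)$ gives $(1-\delta)|p(A)-\bar p(A)|\le D$ for all $A\subset T_1$. This proves the first claim.

For (a), Jensen's inequality, the definition of $D$ and convexity give
\[
\E\varphi(S_{1-\delta}\pi)\le\E\varphi((1-\delta)\pi+\delta\Pi')\le\E\varphi((1-\delta)\Pi+\delta\Pi')+LD\le\E\varphi(\Pi)+LD .
\]

For (b), let $a=r/(1-\delta)\le1$. Then $S_a((1-\delta)\pi+\delta\Pi')=r\pi+(1-r)S_{a/2}\Pi'$, and $a/2\le r$. The same three steps give
\begin{align*}
\E\varphi(S_r\Pi)&\le\E\varphi\bigl(S_a((1-\delta)\Pi+\delta\Pi')\bigr)
\le\E\varphi\bigl(r\pi+(1-r)S_{a/2}\Pi'\bigr)+LD\\
&\le r\,\E\varphi(\pi)+(1-r)\,\E\varphi(S_r\Pi)+LD .
\end{align*}
Rearrange and use $r\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Put
\[
\eta=\frac1{50\kappa},\qquad\theta=1-\frac1\kappa,\qquad\rho=1-\frac1{2\kappa},\qquad r=1-2\delta,\qquad D=D_\delta(f)\le\eta^{2n}.
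\]
By Lemma 2, $\|p-\bar p\|_1\le4D\le1/(2n)$, so $\bar p\le2p$. Let $(x,y)$ be an efficient mechanism, and write $B=B(y)\ge0$.

\medskip\noindent\emph{Step 1: The contraction.}
The function
\[
\chi(u)=\frac1\theta\Bigl(u+\frac{\psi(u)}{\max|\psi'|}\Bigr)
\]
has slopes in $[0,1]$. Let $y^*$ be a column of $y$ that maximizes $p\cdot y_t$. Applying $\chi$ coordinatewise, define
\[
v_t=y_t-y^*,\qquad w_t=\chi(y_t)-\chi(y^*),\qquad g_t=-p\cdot v_t,\qquad h_t=\max_sv_t(s).
\]
Each $w_t(s)$ lies between $0$ and $v_t(s)$. We have $g_t\ge0$, and \eqref{IC2} gives $h_t\ge\pi_t\cdot v_t\ge0$. Subtracting a fixed vector from all columns does not change $B(\cdot)$. With $g=\sum_tq(t)g_t$, we obtain from \eqref{B} that
\begin{equation}\label{start}
B=\sum_tq(t)\,\pi_t\cdot v_t+g,\qquad B(w)\ge B/\theta .
\end{equation}

\medskip\noindent\emph{Step 2: Columns with a substantial upside.}
Let $\Lambda=\{t:g_t\le4\kappa h_t\}$, which contains the index of $y^*$, and let $h=\max_{l\in\Lambda}h_l$. For every $t$ we have $p\cdot v_t^-\le h_t+g_t$. Hence, for $l\in\Lambda$,
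\begin{equation}\label{size}
\bar p\cdot v_l^-\le10\kappa h,\qquad\|v_l\|_\infty\le10\kappa nh .
\end{equation}
Define convex functions on $\mathbb R^n$ by
\[
G(z)=\max_{l\in\Lambda}z\cdot v_l,\qquad H(z)=\max_{l\in\Lambda}\,[\bar p\cdot v_l+\rho(z-\bar p)\cdot w_l].
\]
On $\Delta$ we have $0\le G\le h$ and $0\le H\le2h$. By \eqref{IC2} and \eqref{start}, $\E G(\pi)\le B-g$. Lemma 2(b) therefore gives
\begin{equation}\label{G}
\E G(S_r\Pi)\le B-g+2hD .
\end{equation}

\medskip\noindent\emph{Step 3: A lower bound on $B$.}
Choose $l\in\Lambda$ and $s$ with $v_l(s)=h$. The event $\Pi(s)\ge1-\eta$ has probability $\eta^{n-1}$. Conditional on it, $S_r\Pi$ has mean $\beta e_s+(1-\beta)\bar p$, where $\beta=r(1-\eta)\ge1-2\eta$. By \eqref{size}, the inner product of this mean with $v_l$ is at least $(1-2\eta-20\kappa\eta)h\ge h/2$. Since $G\ge0$, we get $\E G(S_r\Pi)\ge\eta^{n-1}h/2$. Then \eqref{G} and $D\le\eta^{n-1}/8$ yield
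\begin{equation}\label{low}
B\ge\eta^{n-1}h/4 .
\end{equation}

\medskip\noindent\emph{Step 4: Passing to uniform posteriors.}
Let $\rho'=(1-\delta)\rho$ and $A_t=p\cdot v_t+\rho'(\pi_t-p)\cdot w_t$. If $t\notin\Lambda$, then
\[
A_t\le-g_t+\rho'(2h_t+g_t)\le2h_t-g_t/(2\kappa)<0\le H(S_{1-\delta}\pi_t).
\]
If $t\in\Lambda$, replacing $p$ by $\bar p$ in $A_t$ changes it by at most $\|p-\bar p\|_1\|v_t\|_\infty\le40\kappa nhD$. In both cases, $A_t\le H(S_{1-\delta}\pi_t)+40\kappa nhD$. Averaging over $t$, and using \eqref{start} and Lemma 2(a), we find
\begin{equation}\label{H}
\rho'B/\theta-g\le\E H(\Pi)+(40\kappa n+2)hD .
\end{equation}

\medskip\noindent\emph{Step 5: Applying the contraction principle.}
Let $\xi\in\mathbb R^n$ have independent exponential coordinates with mean $1/n$. Then $\xi=Z\Pi$, where $Z=\sum_s\xi(s)$ has mean one and is independent of the uniform vector $\Pi$. By Jensen's inequality, $\E H(\Pi)\le\E H(\xi)$.

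Both $w_l(s)$ and $v_l(s)-w_l(s)$ are non-decreasing functions of $y(s,l)$. Lemma 1, with $Y=\rho(\xi-\bar p)$, thus gives
\[
\E H(\xi)\le\E G\bigl((1-\rho)\bar p+\rho\xi\bigr)=\E\bigl[W\,G(S_{\rho Z/W}\Pi)\bigr],\qquad W=1-\rho+\rho Z .
\]
If $Z\le50\kappa$, then $1-\rho Z/W=(1-\rho)/W\ge2\delta$, so $\rho Z/W\le r$. If $Z>50\kappa$, then $W\le Z$. Furthermore,
\[
\E[Z\,\mathbf 1\{Z>50\kappa\}]\le e^{-25\kappa n}\,\E[Ze^{nZ/2}]=2^{n+1}e^{-25\kappa n}\le\eta^{2n}.
\]
Condition on $Z$, and use $\E W=1$, the bounds $0\le G\le h$ on $\Delta$, and the monotonicity of $a\mapsto\E G(S_a\Pi)$. This gives
\begin{equation}\label{HG}
\E H(\Pi)\le\E G(S_r\Pi)+h\eta^{2n}.
\end{equation}

\medskip\noindent\emph{Step 6: Conclusion.}
Combining \eqref{G}, \eqref{H} and \eqref{HG} yields $(\rho'/\theta-1)B\le45\kappa nh\eta^{2n}$. As $\rho'-\theta\ge1/(2\kappa)-\delta\ge1/(4\kappa)$ and $\theta<1$, it follows that
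\[
B\le180\kappa^2nh\eta^{2n}.
\]
If $h>0$, this and \eqref{low} give $1\le720\kappa^2n\eta^{n+1}=0.288\,n\eta^{n-1}$, which is false. Hence $h=0$ and $B=0$. By \eqref{start}, every $g_t$ is zero, so $\Lambda=T_2$. By \eqref{size}, every $v_t$ is zero. All columns of $y$ are equal, and the mechanism is constant.
\end{proof}

\begin{proof}[Proof of Theorem 4]
Part (1) follows from Theorem 3(1), since $(50\kappa)^6\le\kappa^{40}$ for $\kappa\ge2$.

For part (2), the discussion of \eqref{kink} shows that it suffices to find incentive compatible, type-dependent matrices on any one-kink frontier with slope ratio $\kappa$. By enlarging $C$, we may assume that $n$ is large. Below, an event is called \emph{likely} if it fails with probability at most $C'e^{-c'n}$, for absolute constants $c',C'>0$. Let $k=\lfloor n/1000\rfloor\ge n/2000$, and let $\kappa_0$ be an absolute constant, chosen below.

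\medskip\noindent\emph{Case 1: $\kappa<\kappa_0$ or $m<n(n+1)$.}
Use the frontier with kink $(a,a)$, where $a=\sqrt\kappa/(1+\sqrt\kappa)>0.58$. Its convex hull contains a box that does not depend on $\kappa$. The construction in the proof of Theorem 3(2) therefore fails with probability at most $6m^2e^{-c_1n}$, where $c_1$ is now absolute. If $c$ is small enough that $\kappa_0^c\le e^{c_1/3}$, success is likely.

\medskip\noindent\emph{Case 2: $\kappa\ge\kappa_0$ and $m\ge n(n+1)$.}
Taking $c\le1/4000$, we have $m\le\kappa^{k/2}$. We offer bets to a few types of player 2 who are unusually sure that certain types of player 1 will not occur.

Represent the prior by exponentials $\xi_{st}$. Call $t$ \emph{special} if exactly $k$ entries of column $t$ are at most $\varepsilon$. This has probability
\[
\omega(\varepsilon)=\binom nk(1-e^{-\varepsilon})^ke^{-\varepsilon(n-k)}.
\]
When $1-e^{-\varepsilon}=k/n$, the value $k$ is the mode of the binomial distribution, so $\omega\ge1/(n+1)$. By continuity we can choose $\varepsilon\le2k/n$ with $\omega(\varepsilon)=n/m$. The bounds $(n/k)^k\le\binom nk\le(en/k)^k$ give
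\begin{equation}\label{eps}
\Bigl(\frac{n\varepsilon}{e^2k}\Bigr)^k\le\frac nm\le\Bigl(\frac{en\varepsilon}k\Bigr)^k .
\end{equation}
Put $\lambda=5\varepsilon k/n$. The second inequality and $m\le\kappa^{k/2}$ imply $\kappa\lambda\ge(5/e)(k/n)^2\sqrt\kappa$. Choose $\kappa_0$ so that this is at least $1$.

For special $t$, let $J_t=\{s:\xi_{st}\le\varepsilon\}$ and $I_t=\{s:\varepsilon<\xi_{st}\le1+\varepsilon\}$, and set
\[
y_t=\lambda\mathbf 1_{I_t}-\mathbf 1_{J_t},\qquad x(\cdot,t)=\mathbf 1_{J_t}-\kappa\lambda\mathbf 1_{I_t}.
\]
For all other $t$, set both columns to zero. Then \eqref{kink} holds.

Given the set of special types, their columns are independent. In each, $J_t$ is a uniform $k$-subset of $T_1$, and the other entries are $\varepsilon+\zeta_s$ with independent standard exponentials $\zeta_s$. The number $N$ of special types is binomial with mean $n$. By Chernoff's bound it is likely that $n/2\le N\le2n$, in which case $N<m$. We check that three further events are likely.

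(i) \emph{Each special type gains from her own bet.} We have
\[
\sum_s\xi_{st}\,y(s,t)\ge\lambda\sum_{s\notin J_t}\zeta_s\mathbf 1\{\zeta_s\le1\}-k\varepsilon .
\]
This is positive if the last sum exceeds $n/5$. That sum has mean $(n-k)(1-2/e)>n/4$. Apply \eqref{Bern} and a union bound over the special types.

(ii) \emph{Every other type loses from that bet.} For special $t$ and $l\ne t$, we have $\pi_l\cdot y_t\le\lambda-\pi_l(J_t)$. Given column $t$, the variable $\pi_l(J_t)$ is distributed as the $k$-th smallest of $n-1$ independent uniforms on $[0,1]$. It is therefore at most $\lambda$ with probability at most $\binom{n-1}k\lambda^k\le(5e\varepsilon)^k$. By \eqref{eps}, the expected number of such pairs $(t,l)$ is at most
\[
mn\,(5e\varepsilon)^k\le n^2(5e^3k/n)^k\le n^2\,9^{-k}.
\]

(iii) \emph{Player 1 prefers to be honest.} Fix $s\ne s'$. For special $t$, let
\[
X_t=\xi_{st}\,[x(s,t)-x(s',t)]/(\kappa\lambda).
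\]
Since $\kappa\lambda\ge1$, we have $|X_t|\le2\xi_{st}$. Given that $s,s'\notin J_t$, the mean of $X_t$ is
\[
(\varepsilon+1)\Pr(\zeta\le1)-\E[(\varepsilon+\zeta)\mathbf 1\{\zeta\le1\}]=1/e .
\]
The complementary event has probability at most $1/500$, and on it the conditional mean is at least $-4$. Hence $\E X_t>1/3$. By \eqref{Bern} and a union bound over the pairs $(s,s')$, it is likely that all the sums $\sum_tX_t$ are positive. This is \eqref{IC1}.

Events (i) and (ii) imply \eqref{IC2}. Special types obtain positive interim utility, while the other types of player 2 obtain zero. The mechanism is thus type-dependent.
\end{proof}

\end{document}
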